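\documentclass[onecolumn]{article}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=30mm]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}
\newtheorem{col}{Corollary}
\newtheorem{mydef}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The Computational Limit of Robust Gram Matrices:\\ Trimmed Inner Products Are Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The robust elastic net replaces the Gram matrix by trimmed inner products, and its guarantee for $k$-sparse signals allows an outlier fraction $\eps$ of only about $1/k$. We prove that no efficient replacement does better. Assume the standard planted clique hypothesis, let $k\log p\le n\le k^2$, and let the dimension $p$ be any fixed power of $k$ above $k^2$. Up to logarithms, the best risk of a polynomial-time covariance estimator in the $k$-sparse operator norm is $\min\{1,\sqrt{k/n}+\eps k\}$, and trimming attains it. With unlimited computation the term $\eps k$ drops to $\eps$. The barrier is present even where robust sparse regression is easy and the variance of every sparse direction can be evaluated accurately in linear time. The proof shows that an efficient estimator either detects cliques or behaves, on average, as if each entry were computed from a bounded number of columns.
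\end{abstract}

\section{Introduction}
The Lasso and the elastic net depend on the data only through $X^TX$ and $X^Ty$. This suggests a general way to handle outliers: estimate these two objects robustly and leave the rest of the method unchanged. Chen, Caramanis and Mannor \cite{ccm} did so for the Lasso with trimmed inner products. Liu, Lin and Yang \cite{ren} added shrinkage towards the identity and obtained the robust elastic net (REN). A good Gram matrix is attractive because it is computed once and then serves every response, penalty and support.

For correlated designs, these guarantees need an outlier fraction $\eps\lesssim 1/(k\log p)$. Trimming leaves a bias of about $\eps$ in each entry, and these biases can add up to $\eps k$ on a $k\times k$ block. There are three reasons to expect that a better matrix would avoid this loss.
\begin{itemize}
\item On clean data, the sample covariance is accurate on all $k\times k$ principal blocks once $n\gtrsim k\log p$. Hardness of sparse PCA is no obstacle, because the estimator need not locate any block.
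\item With unlimited computation, the bias can be reduced to about $\eps$.
\item Sparse regression can be solved in polynomial time with bias about $\eps\sqrt k$ \cite{llc}.
\end{itemize}
We show that the loss $\eps k$ is nevertheless unavoidable in polynomial time, unless planted clique is easy.

\subsection{Related Work}
Loh and Wainwright \cite{lw} developed sparse regression with surrogate Gram matrices. Entrywise robust surrogates appear in \cite{ccm,ren,lt}. Chen, Gao and Ren \cite{cgr} obtained dimension-free bias by matrix depth, without an efficient algorithm. Efficient sparse estimators that tolerate a constant outlier fraction use at least about $k^2$ samples \cite{bdls,ln}. Liu, Li and Caramanis \cite{llc} trim gradients instead of the Gram matrix. For well-conditioned designs, unit noise and $\eps\sqrt k\log(np)$ small, their regression error is $O(\eps\sqrt k\log(np)+\sqrt{k\log p/n})$.

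Computational lower bounds for robust estimation are known for statistical queries and low-degree polynomials \cite{dks,ln,abcs}. Brennan and Bresler \cite{bb} proved hardness of robust sparse mean estimation and regression from variants of planted clique. These arguments, like the one for sparse PCA \cite{br}, turn an accurate estimate directly into a test. That step is unavailable here: our two candidate covariances differ on an unknown block, and finding that block in the estimate is itself a sparse PCA problem. Hardness of regression cannot give our bound either, since regression has the smaller bias $\eps\sqrt k$.

The closest work in method is by Hirahara and Shimizu \cite{hs}, who amplify planted clique hardness by embedding an instance in a larger random one, and by Nagda and Raghavendra \cite{nr}, who deduce from planted clique that low-degree distinguishers are optimal. Our padding test builds on their idea. We adapt it to Gaussian mixtures with two revealed planted columns, which is what connects it to estimation. Gaussianization, cloning and random rotations come from \cite{mw,bbh}. Moment matching is a standard lower-bound device \cite{wy,dks,df}.

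\subsection{Contributions}
\begin{itemize}
\item We prove a lower bound for all polynomial-time robust Gram matrices, assuming only the ordinary planted clique hypothesis (Theorem 2). This is the main result.
\item For $n\le k^2$ we determine the polynomial-time risk up to logarithms. The REN matrix attains it, and its contamination term is $k$ times that of an inefficient estimator (Corollary 1).
\item We separate the plug-in approach from regression itself. The loss $\eps k$ remains even when the true support and the exact cross-covariance are supplied (Corollary 2).
\end{itemize}

\section{Robust Gram Matrix Estimation}
\subsection{Problem Setup}
The authentic matrix $X^*\in\mathbb R^{n\times p}$ has independent $\mathcal N(0,\Sigma)$ rows, where $\|\Sigma-I\|_{\rm op}\le\vartheta\le1/2$. We take $\vartheta$ to be a positive multiple of $1/p$, so that all parameters have short descriptions. Let $n_o\le n/4$ and $\eps=n_o/n$.

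\begin{mydef}[Corruption]
Under \emph{row corruption}, an adversary inspects $X^*$ and replaces at most $n_o$ rows. Under \emph{distributed corruption} \cite{ccm}, it replaces at most $n_o$ entries in each column. The result is the observed matrix $X$.
\end{mydef}

\begin{mydef}[Loss and Risk]
For a symmetric matrix $A$, put $\|A\|_{(k)}=\max_{|S|\le k}\|A_{SS}\|_{\rm op}$. An estimator receives $X$ and the parameters and returns a symmetric matrix $\hat\Gamma$. Its loss is $\|\hat\Gamma-\Sigma\|_{(k)}$. Its risk is the supremum of the expected loss over $\Sigma$ and over row corruptions.
\end{mydef}

This is the loss behind restricted eigenvalue conditions. Indeed, $\|A\|_{(k)}\lesssim e$ is equivalent to $|u^TAu|\lesssim e(\|u\|_2^2+\|u\|_1^2/k)$ for all $u$ \cite{lw}. We do not require $\hat\Gamma$ to be sparse or positive semidefinite. Algorithms may be randomized. As is customary in reductions to Gaussian problems, real arithmetic and sampling from explicit univariate densities have unit cost.

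\subsection{The REN Matrix}
For columns $i,j$, discard the $2n_o$ products $X_{ai}X_{aj}$ of largest absolute value. Let $(\hat\Gamma_{\rm trim})_{ij}$ be the sum of the remaining products, divided by $n$. This is the trimmed inner product of \cite{ccm}. The REN matrix is
\[
\hat\Gamma_\alpha=\alpha\hat\Gamma_{\rm trim}+(1-\alpha)I,\qquad \alpha\in[0,1].
\]
One can also trim along a direction $u$. Let $\hat V(u)$ be the sum of all but the $n_o$ largest squares $(Xu)_a^2$, divided by $n$. The function $\hat V$ is easy to evaluate, but it is not a quadratic form.

\subsection{The Padding Test}
Put $d=\lfloor p/2\rfloor$. The integers $N<d$ and $r$ are fixed in Section 6, and $r$ is a constant. Let $F:\mathbb R^{N\times d}\to[-1,1]$ be a randomized polynomial-time function. In our application it is essentially the $(1,2)$ entry of an estimator.

Take $M\in\mathbb R^{N\times N}$, distinct $i,j$, and $U\subset[N]\setminus\{i,j\}$. Form a matrix whose first two columns are $M_i,M_j$. Its other $d-2$ columns are the columns $M_U$ together with fresh standard Gaussian columns, in uniformly random order. Let $g_{ij}^U(M)$ be the expectation of $F$ on this matrix. Write $g_{ij}$ for the case $U=[N]\setminus\{i,j\}$, and define its \emph{local part} by
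\begin{equation}\label{local}
\ell_{ij}=\sum_{\substack{T\subset[N]\setminus\{i,j\}\\|T|\le r}}\ \sum_{U\subset T}(-1)^{|T\setminus U|}g_{ij}^U .
\end{equation}

\begin{algorithm}[h]
\caption{Padding Test}
\begin{algorithmic}[1]
\REQUIRE $M\in\mathbb R^{N\times N}$ and the function $F$
\STATE By averaging independent evaluations of $F$, estimate $D(M)=\max_{i\ne j}|g_{ij}(M)-\ell_{ij}(M)|$ to accuracy $\frac12N^{-3}$, with failure probability at most $e^{-p}$.
\STATE Fire if the estimate exceeds $\frac32N^{-3}$.
\end{algorithmic}
\end{algorithm}

The sum \eqref{local} has at most $(2N)^r$ bounded terms, so the test runs in polynomial time by Hoeffding's inequality. On pure noise, padding makes $g_{ij}$ almost equal to its local part, whatever $F$ is. We will construct two contaminated models that no local part can separate. An accurate estimator separates them, so the test must sometimes fire on one of them. This is enough to detect cliques.

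\section{Performance Guarantees}
\subsection{Preliminaries}
\begin{mydef}[Planted Clique Hypothesis]
Let $\kappa=\lfloor\sqrt N/\log N\rfloor$. Consider distinguishing $G(2N,1/2)$ from the same graph with a clique added on $\kappa$ uniformly random vertices. The hypothesis states that no randomized polynomial-time algorithm has both error probabilities at most $1/10$ for infinitely many $N$.
\end{mydef}
This is a special case of the usual conjecture for cliques of size $o(\sqrt N)$.

\begin{mydef}[Admissible Parameters]
Fix $\delta\in(0,1/3)$. The tuple $(n,p,k,n_o,\vartheta)$ is admissible if
\begin{gather}
k\ge p^\delta,\qquad \max\{n,k^2\}\le p^{1-\delta},\label{regime}\\
n_o\ge\log^2p,\qquad \vartheta\ge k/n.\label{minor}
\end{gather}
\end{mydef}
Condition \eqref{regime} describes the sparse high-dimensional regime. Condition \eqref{minor} only excludes cases in which sampling error dominates, up to logarithms.

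\subsection{Statistical Error Bound}
The following upper bounds are essentially known \cite{ccm,ren,cgr}. We record them in our norm for comparison.

\begin{thm}
Let $k\log p\le n\le p$, and let $C$ be a large absolute constant.

\noindent(a) Under either corruption model,
\[
\E\|\hat\Gamma_\alpha-\Sigma\|_{(k)}\le C\alpha\Big(\sqrt{\tfrac{k\log p}{n}}+\eps k\log p\Big)+(1-\alpha)\vartheta .
\]
(b) Under row corruption,
\[
\E\sup_{\|u\|_0\le k,\ \|u\|_2=1}|\hat V(u)-u^T\Sigma u|\le C\Big(\sqrt{\tfrac{k\log p}{n}}+\eps\log p\Big).
\]
Some estimator, with no limit on its running time, has risk at most twice this bound.
\end{thm}

\subsection{Computational Error Bound}
\begin{thm}
Assume the planted clique hypothesis, and fix $\delta$ and a polynomial-time estimator. For every admissible tuple with $p$ sufficiently large, put
\[
e_*=\frac{\min\{\eps k,\ k/\sqrt n,\ \vartheta\}}{\log^6p}.
\]
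(a) The risk of the estimator under row corruption exceeds $e_*$.

\noindent(b) For some $\Sigma$ and some distributed corruption, its loss exceeds $e_*$ with probability at least $1/2$.
\end{thm}

\begin{rem}
The hard instances in (a) are mild. The covariance is $I$ plus at most one sparse spike. The outlying rows are chosen at random, independently of the authentic data, and are shifted by $o(1)$ in $k$ coordinates. By Theorem 1(b), all sparse variances are simultaneously accessible on these instances. The hard step is to write down one matrix that agrees with them.
\end{rem}

\begin{col}
Assume the planted clique hypothesis, \eqref{regime}, and $n\ge k\log p$. Suppose that $n\le k^2$ or $\eps\le n^{-1/2}$. As $p\to\infty$, the optimal polynomial-time risk is
\[
\min\Big\{\vartheta,\ \sqrt{k/n}+\eps k\Big\}
\]
up to powers of $\log p$. It is attained by $\hat\Gamma_\alpha$ with $\alpha\in\{0,1\}$.
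\end{col}

\begin{rem}
Take $\vartheta=1/2$. Raising the sample size from $k\log p$ to $k^2$ does not move the efficient tolerance beyond $1/k$, apart from logarithms. Nor do outlier removal, reweighting or semidefinite relaxations, since the theorem covers all polynomial-time methods.
\end{rem}

The last step of REN refits on the selected support $S$, returning $\hat\Gamma_{SS}^{-1}\hat\gamma_S$, where $\hat\gamma$ estimates $\Sigma\beta^*$. We give this step the true support and the exact vector $\Sigma\beta^*$.

\begin{col}
In the setting of Theorem 2, no polynomial-time estimator has the following guarantee for all $\Sigma$ and all row corruptions: with probability at least $1-1/p$, every $S$ with $|S|=k$ and every unit vector $\beta^*$ supported on $S$ satisfy
\[
\big\|\hat\Gamma_{SS}^{-1}(\Sigma\beta^*)_S-\beta_S^*\big\|_2\le e_*/8 .
\]
\end{col}

\begin{rem}
For example, let $p=k^3$, $n=k^{3/2}$, $\eps=k^{-3/4}$ and $\vartheta=1/2$. Up to logarithms, efficient regression \cite{llc} and inefficient Gram estimation both achieve error $k^{-1/4}$. Every efficient Gram matrix has risk at least $1/(2\log^6p)$.
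\end{rem}

\section{Concluding Remarks}
Under the planted clique hypothesis, the factor $k$ in the bias of the REN matrix is the price of producing a Gram matrix efficiently. Three points remain open. We have not optimized the logarithms. When both $n>k^2$ and $\eps>n^{-1/2}$, Theorem 2 holds but need not be tight. Finally, under row corruption we rule out guarantees in expectation and at confidence $1-1/p$, which covers the confidence $1-p^{-2}$ used in \cite{ren}. Our bound at constant confidence is proved only for distributed corruption.

\section{Proof of Theorem 1}
Let $\hat\Sigma=X^{*T}X^*/n$. The standard tail bounds for Gaussian singular values, with a union bound over supports, give $\E\|\hat\Sigma-\Sigma\|_{(k)}\le C\sqrt{k\log p/n}$.

(a) Let $x_{\max}=\max_{a,j}|X^*_{aj}|$, so that $\E x_{\max}^2\le C\log p$. For each pair of columns, at most $2n_o$ products are corrupted. Hence every retained product has absolute value at most $x_{\max}^2$. Counting the discarded and the corrupted indices gives $|(\hat\Gamma_{\rm trim}-\hat\Sigma)_{ij}|\le6\eps x_{\max}^2$. The claim follows from $\|A\|_{(k)}\le k\max_{ij}|A_{ij}|$.

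(b) For each $u$, there are no more retained corrupted squares than discarded authentic squares, and each of the former is at most each of the latter. Therefore
\[
0\le u^T\hat\Sigma u-\hat V(u)\le\frac1n\max_{|R|=2n_o,\,|S|=k}\|X^*_{RS}\|_{\rm op}^2 .
\]
By the same tail bounds, the right side has expectation at most $C(k+n_o)\log p/n$. For the estimator, choose a symmetric $\Gamma$ minimizing $\sup_u|u^T\Gamma u-\hat V(u)|$ over $k$-sparse unit vectors, and apply the triangle inequality. \qed

\section{Proof of Theorem 2}
Constants may depend on $\delta$, and $p$ is always sufficiently large. For an admissible tuple, set
\begin{gather*}
N=\lceil16\max\{n,k^2\}\log^2p\rceil,\qquad r=\lceil200/\delta\rceil,\qquad m=\lceil4(r+4)\log_2N\rceil,\\
\eps_0=\min\Big\{\frac\eps2,\frac\vartheta k,\frac{\kappa}{12N}\Big\},\qquad
a=\frac1{16\sqrt{\log N}},\qquad b=\frac a4,\qquad s^2=\frac{\eps_0b^2}{m^2},\qquad\theta=ks^2 .
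\end{gather*}
Admissibility gives
\begin{equation}\label{par}
3k\le\kappa\le\sqrt N,\quad \frac Nd\le p^{-\delta/2},\quad p\le N^{1/(2\delta)},\quad \frac1N\le\eps_0\le\frac1{\sqrt N},\quad s^2\ge10N^{-2}.
\end{equation}
Also $k\eps_0\ge\min\{\eps k,k/\sqrt n,\vartheta\}/(60\log^2p)$ and $b^2/m^2\gtrsim\log^{-3}p$. Hence
\begin{equation}\label{theta}
100e_*\le\theta\le\vartheta .
\end{equation}

We use three published results.
\begin{itemize}
\item \emph{The Markov inequalities} \cite{riv}. If $Q$ has degree at most $m$ and $\|Q\|=\max_{[-b,b]}|Q|$, then $\|Q'\|\le m^2\|Q\|/b$ and $|Q^{(j)}(0)|\le(m/b)^j\|Q\|$.
\item \emph{Bourgain's theorem} \cite{bou,kwa}. On a product probability space, the orthogonal projection onto sums of functions of at most $r$ coordinates is bounded on $L^4$, with a bound depending only on $r$.
\item \emph{Borell's reverse hypercontractivity} \cite{bor}. Let $W,W'$ be independent standard Gaussian vectors, and put $\mathsf T\varphi(w)=\E\varphi(w/2+\sqrt3W'/2)$. For $\varphi\ge0$ one has $\|\mathsf T\varphi\|_{-1}\ge\|\varphi\|_{1/2}$. In particular, for $0\le\varphi\le1$,
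\begin{equation}\label{borell}
\E\big[1/\mathsf T\varphi(W)\big]\le\big(\E\varphi(W)\big)^{-2}.
\end{equation}
\end{itemize}

\subsection{Technical Lemmas}
The first lemma hides a Gaussian variance $s^2$ behind rare shifts.

\begin{lemma}
There are symmetric, efficiently samplable random variables $v_0,v_1\in[-b,b]$ with the following property. Take $\xi\sim\mathcal N(0,1)$ and $\zeta\sim{\rm Bernoulli}(\eps_0)$, independent of each other and of $v_0,v_1$. Then
\[
z_0=\zeta(v_0+s\xi)\qquad\text{and}\qquad z_1=s\xi+\zeta v_1
\]
have the same first $m$ moments.
\end{lemma}
\begin{proof}
For a polynomial $P$ of degree at most $m$, put $Q(x)=\E P(x+s\xi)$. This map is a bijection on such polynomials, and its inverse gives
\[
P(0)-Q(0)=\sum_{j\ge1}\frac{(-s^2/2)^j}{j!}Q^{(2j)}(0).
\]
By the second Markov inequality, the right side is at most $(e^{\eps_0/2}-1)\|Q\|\le\eps_0\|Q\|$ in absolute value. By the first, $\|Q\|\le2\max_G|Q|$ for the grid $G=\{jb/m^2:|j|\le m^2\}$.

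Hahn--Banach therefore gives a signed measure $\nu$ on $G$, of total variation at most $2\eps_0$, such that $\int Q\,d\nu=P(0)-Q(0)$. It can be found by linear programming. The functional involves only even derivatives, so we may symmetrize $\nu$. It vanishes on constants, so $\nu_+$ and $\nu_-$ have the same mass, which is at most $\eps_0$.

Give $v_1$ the law $\frac{1-\eps_0}{\eps_0}\nu_+$ and $v_0$ the law $\frac{1-\eps_0}{\eps_0}\nu_-$, placing the remaining mass at zero in both cases. Then
\[
\E P(z_1)-\E P(z_0)=(1-\eps_0)\Big(Q(0)-P(0)+\int Q\,d\nu\Big)=0.\qedhere
\]
\end{proof}

For $t\in\{0,1\}$, let $\D_t(q)$ be the law of the $N\times q$ matrix
\[
h\one_S^T+W .
\]
Here $h$ has independent entries distributed as $z_t$, the set $S$ is a uniform $k$-subset of $[q]$, and $W$ is standard Gaussian, all independent. Columns in $S$ are \emph{planted}, and rows with $\zeta=1$ are \emph{outliers}. Given $S$, a row that is not an outlier has law $\mathcal N(0,I+ts^2\one_S\one_S^T)$. Let $\D'_t(q)$ be $\D_t(q)$ conditioned on $\{1,2\}\subset S$. The law of $W$ is the \emph{null law}, and all $L^2$ and $L^4$ norms below refer to it.

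\begin{lemma}
Fix $q\le2r+2$ planted columns. For each $t$, their joint likelihood ratio against the null law has squared $L^2$ norm at most $e$. Their joint laws for $t=0$ and $t=1$ are within $L^1$ distance $N2^{(3-m)/2}$.
\end{lemma}
\begin{proof}
Let $z,z'$ be independent copies of $z_t$, and let $c>0$ be a constant. By symmetry, $\cosh x\le1+\frac12x^2e^{|x|}$, and $2|zz'|\le z^2+z'^2$,
\begin{equation}\label{mgf}
\E e^{czz'}\le1+\frac{c^2}2\big(\E z^2e^{cz^2/2}\big)^2\le1+C_c(s^2+\eps_0b^2)^2\le1+\eps_0^2 .
\end{equation}
Here we used $z^2\le2s^2\xi^2+2b^2\zeta$, together with $s^2\le\eps_0b^2$ and $b\to0$.

The likelihood ratio of one row is $\lambda_t(x)=\E\exp(z_t\sum_jx_j-qz_t^2/2)$, and $\|\lambda_t\|_2^2=\E e^{qzz'}$. For $N$ rows the squared norm is thus at most $(1+\eps_0^2)^N\le e$. Expanding the exponential and using Lemma 1 gives
\[
\|\lambda_1-\lambda_0\|_2^2=\sum_{j>m}\frac{q^j}{j!}(\E z_1^j-\E z_0^j)^2
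\le2^{1-m}\sum_{t=0}^1\sum_{j\ge0}\frac{(2q)^j}{j!}(\E z_t^j)^2\le2^{3-m}.
\]
The last step is \eqref{mgf} with $c=2q$. Finally, $L^1$ distance is subadditive over independent rows.
\end{proof}

Define the advantage of $F$ by ${\rm adv}(F)=|\E_{\D_1'(d)}F-\E_{\D_0'(d)}F|$.

\begin{lemma}
Under the null law, the padding test fires with probability at most $2p^{-92}$. If ${\rm adv}(F)>N^{-2}$, then for some $t$ it fires with probability at least $N^{-5}$ under $\D_t(N)$.
\end{lemma}
\begin{proof}
\emph{The null law.} Let $f$ be the average of $F$ over its internal randomness and over permutations of columns $3,\dots,d$. Holding columns $1,2$ fixed, take the Hoeffding decomposition
\[
f=\sum_{T\subset\{3,\dots,d\}}f_T,\qquad
f_T=\sum_{U\subset T}(-1)^{|T\setminus U|}\,\E[f\mid\text{columns }\{1,2\}\cup U].
\]
The terms are orthogonal and satisfy $|f_T|\le2^{|T|}$. Each integrates to zero over any one column of $T$. Hence $g_{12}$ is the sum of the $f_T$ with $T\subset\{3,\dots,N\}$, and $\ell_{12}$ is the part of that sum with $|T|\le r$.

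Put $Z=g_{12}-\ell_{12}$. By symmetry $\|f_T\|_2$ depends only on $|T|$, so
\[
\|Z\|_2^2=\sum_{j>r}\frac{\binom{N-2}j}{\binom{d-2}j}\sum_{|T|=j}\|f_T\|_2^2\le(N/d)^r\le p^{-100}.
\]
Chebyshev's inequality and a union bound over pairs give $\PP(D>N^{-3})\le N^8p^{-100}$. This proves the first claim.

\emph{The mean of the local part.} Write $\E_t'$ for expectation under $\D_t'(N)$. Condition on $S$ and apply Lemma 2 to each of the at most $N^r$ terms $f_T$ of $\ell_{12}$. This gives
\begin{equation}\label{meanlocal}
|\E_1'\ell_{12}-\E_0'\ell_{12}|\le(2N)^rN2^{(3-m)/2}\le N^{-3}.
\end{equation}

\emph{The second moment of the local part.} Bourgain's theorem, applied with columns $1,2$ fixed, gives $\|\ell_{12}\|_4\le C$. The Hoeffding decomposition $\ell_{12}^2=\sum_Tw_T$ involves only sets with $|T|\le2r$.

If $T\not\subset S$, then some column of $T$ is independent standard noise, and $w_T$ has conditional mean zero. The event $T\subset S$ has probability at most $(k/N)^{|T|}$. On that event, Lemma 2 bounds the absolute conditional mean of $w_T$ by $\sqrt e\,\|w_T\|_2$. By Cauchy--Schwarz and $k^2\le N$,
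\[
\E_t'\ell_{12}^2\le\sqrt e\sum_T(k/N)^{|T|}\|w_T\|_2
\le\sqrt e\,(1+k^2/N^2)^{N/2}\|\ell_{12}\|_4^2\le C .
\]
Since $|g_{12}|\le1$, also $\E_t'Z^2\le C$.

\emph{The planted laws.} Padding a sample of $\D_t'(N)$ and permuting columns $3,\dots,d$ produces $\D_t'(d)$. Therefore $\E_t'g_{12}=\E_{\D_t'(d)}F$. If ${\rm adv}(F)>N^{-2}$, then \eqref{meanlocal} shows that for some $t$,
\[
\tfrac13N^{-2}\le\E_t'|Z|\le2N^{-3}+\big(C\,\PP_t'(|Z|>2N^{-3})\big)^{1/2}.
\]
It follows that $\PP_t'(D>2N^{-3})\ge2N^{-5}$. The statistic $D$ is invariant under column permutations, so it has the same law under $\D_t(N)$ as under $\D_t'(N)$. This proves the second claim.
\end{proof}

The next lemma produces our contaminated models from a planted submatrix. It only needs to succeed with inverse polynomial probability, so it may guess the unknown sizes.

\begin{lemma}
For each $t$ there is a randomized polynomial-time map $\Phi_t$ on $N\times N$ matrices that preserves the null law and has the following property. Suppose that a test fires with probability at least $N^{-5}$ under $\D_t(N)$. Then, for all fixed sets $R,S_0\subset[N]$ of size at least $\kappa/3$, it fires on $\Phi_t(a\one_R\one_{S_0}^T+W)$ with probability at least $N^{-9}$.
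\end{lemma}
\begin{proof}
To \emph{attenuate} an array by $c\in[-1,1]$ means to multiply it by $c$ and add independent $\mathcal N(0,1-c^2)$ noise to each entry. If a prescribed $c$ lies outside $[-1,1]$, use $c=0$. On input $Y$, the map proceeds as follows.
\begin{enumerate}
\item Draw $n',p'\in\{0,\dots,N\}$ and $K\in[N]$ uniformly. Replace the columns after column $p'$ by fresh standard noise.
\item With a fresh standard Gaussian matrix $W'$, form $Y_\pm=(Y\pm W')/\sqrt2$.
\item Multiply $Y_+$ on the left by a Haar orthogonal matrix. Attenuate the result by $2ts\|\eta\|_2/(a\sqrt K)$, where $\eta\sim\mathcal N(0,I_N)$.
\item Draw $w_1,\dots,w_N$ independently, distributed as $v_1$ if $t=1$ and as $v_0+s\xi$ if $t=0$. Attenuate row $i$ of $Y_-$ by $2w_i/a$ for $i\le n'$, and by $0$ for $i>n'$. Then permute its rows uniformly.
\item Output $(Y_++Y_-)/\sqrt2$ with its columns permuted uniformly.
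\end{enumerate}
The noise matrices in step 2 are independent. Conditional on the guesses, the rotation, the coefficients and the permutations, the output noise is standard Gaussian. In particular, the null law is preserved.

Under $\D_t(N)$ the number of outliers is binomial with mean at most $\kappa/12$. It exceeds $\kappa/3$ with probability at most $e^{-\kappa/12}$. So for some $J\le\kappa/3$, the test fires with probability at least $N^{-5}/2$ conditional on exactly $J$ outliers. With probability at least $(N+1)^{-3}$, the guesses satisfy
\[
K=|R|,\qquad |R\cap[n']|=J,\qquad |S_0\cap[p']|=k .
\]
Fix such guesses, and put $S=S_0\cap[p']$.

If $\|\eta\|_2^2\le2N$, the coefficient in step 3 has square at most $N\eps_0/(2K)<1$. A coefficient in step 4 can leave $[-1,1]$ only if $s|\xi|>b$, and $b^2/s^2\ge\sqrt N$. All coefficients are therefore in range, except with probability at most $N^{-20}$.

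Apart from this exception, step 3 produces the signal $\sqrt2\,ts\|\eta\|_2\,\omega\one_S^T$, where $\omega$ is an independent uniform unit vector. The vector $\|\eta\|_2\,\omega$ is standard Gaussian. Step 4 produces independent shifts $\sqrt2\,w_i\one_S^T$ on a uniform set of $J$ rows. Hence the output is within total variation $N^{-20}$ of $\D_t(N)$ conditioned on $J$ outliers. The firing probability is at least $(N+1)^{-3}(N^{-5}/2-N^{-20})\ge N^{-9}$.
\end{proof}

We now show that the two models are indistinguishable to high accuracy, even though two planted columns are revealed.

\begin{lemma}
Assume the planted clique hypothesis. Let $F$ be a polynomial-time function with values in $[-1,1]$ that also receives the parameter tuple. Then ${\rm adv}(F)\le N^{-2}$ for all admissible tuples with $p$ sufficiently large.
\end{lemma}
\begin{proof}
Suppose that infinitely many tuples violate the bound. For each of them, Lemma 3 supplies a value of $t$. We first describe a clique test that knows the tuple and $t$.

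\emph{Gaussianization} \cite{mw}. Take the $N\times N$ adjacency block between the two halves of the vertex set. Let $\phi_\mu$ be the density of $\mathcal N(\mu,1)$. On $|x|\le4\sqrt{\log N}$ we have $\phi_{2a}\le e^{1/2}\phi_0<2\phi_0$. Replace each $1$ by a sample from $\phi_{2a}$ and each $0$ by a sample from $2\phi_0-\phi_{2a}$, both restricted to this interval and normalized. Up to total variation $O(N^{-7})$, a fair bit becomes $\mathcal N(0,1)$ and a $1$ becomes $\mathcal N(2a,1)$.

Thus, up to an error $o(1)$, the resulting matrix $Y^0$ is null if no clique was planted, and otherwise
\[
Y^0=2a\one_R\one_{S_0}^T+W .
\]
Here $R,S_0$ are the two parts of the clique. Both have size at least $\kappa/3$ with probability $1-o(1)$.

\emph{Amplification.} Keeping $Y^0$ fixed, repeat the following $N^{20}$ times with fresh randomness. Form $Y=Y^0/2+\sqrt3W'/2$, and run the padding test on $\Phi_t(Y)$. Report a clique if any repetition fires.

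If $Y^0$ is null, every $\Phi_t(Y)$ is null. By Lemma 3, a clique is reported with probability at most $2N^{20}p^{-92}\le2p^{-72}$.

In the planted case, fix $R,S_0$, and let $\varphi(w)$ be the firing probability on $\Phi_t(a\one_R\one_{S_0}^T+w)$. Lemma 4 gives $\E\varphi(W)\ge N^{-9}$. Conditional on $Y^0$, the repetitions fire independently with probability $\mathsf T\varphi(W)$. By \eqref{borell} and Markov's inequality,
\[
\PP\big(\mathsf T\varphi(W)<N^{-19}\big)\le N^{-19}N^{18}=1/N .
\]
A clique is therefore reported with probability at least $1-1/N-e^{-N}$.

\emph{Unknown parameters.} Given $N$, Gaussianize once, and run the amplification for both values of $t$ and all admissible tuples that produce this $N$. By \eqref{par}, this takes polynomial time. There are at most $2p^4$ runs for each $p\ge N$, and the null bound holds for every run. The total false alarm probability is at most $o(1)+\sum_{p\ge N}4p^{-68}=o(1)$. Both errors thus tend to zero along infinitely many $N$, which contradicts the hypothesis.
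\end{proof}

\subsection{Main Proof}
To \emph{run the estimator} on an $N\times p$ matrix, permute its columns uniformly, pass the first $n$ rows to the estimator, and undo the permutation in the output. For a $k$-set $H$, let ${\rm av}_H(A)$ be the average off-diagonal entry of $A_{HH}$. Then
\begin{equation}\label{avg}
|{\rm av}_H(A)|\le\frac{|\one_H^TA\one_H|+|{\rm tr}A_{HH}|}{k(k-1)}\le\frac3k\|A\|_{(k)} .
\end{equation}
Since $\eps_0\le\eps/2$, a planted block has more than $n_o$ outliers among its first $n$ rows with probability at most $e^{-n_o/6}\le p^{-10}$. An adversary that adds the outlier shifts, unless they exceed its budget, therefore reproduces our model up to this probability.

\medskip\noindent\emph{Part (a).} Suppose that the risk is at most $e_*$. Modify the estimator to return $I$ whenever some entry of its output exceeds $3$ in absolute value. On that event the original loss exceeds $3/2$, so the modification never increases the loss. The loss is now always at most $5k$.

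Given an $N\times d$ matrix, append $p-d$ null columns, run the estimator, and set $F=\hat\Gamma_{12}/3$. Under $\D_t'(d)$ the authentic covariance is $I+ts^2\one_S\one_S^T$, which is allowed by \eqref{theta}. The columns of $S$ are exchangeable, so $3\E F=\E\,{\rm av}_S(\hat\Gamma)$. By \eqref{par}, \eqref{theta} and \eqref{avg},
\[
|3\E_{\D_t'(d)}F-ts^2|\le\frac3k\big(e_*+5kp^{-10}\big)\le\frac{s^2}{10}.
\]
Hence ${\rm adv}(F)\ge s^2/4>N^{-2}$, contradicting Lemma 5.

\medskip\noindent\emph{Part (b).} Suppose that the loss is at most $e_*$ with probability at least $1/2$, for every $\Sigma$ and every distributed corruption. We screen the output using blocks that we plant ourselves.

Put $L=\lceil100\sqrt k\rceil$. Given an $N\times d$ matrix, append $L$ independent blocks with law $\D_0(k)$ and $L$ with law $\D_1(k)$. These fit because $2Lk\le p/2$. Fill the remaining columns with null noise, and run the estimator. Call a block $H$ of type $t'$ \emph{bad} if $|{\rm av}_H(\hat\Gamma)-t's^2|>s^2/20$. Let $\mathcal A$ be the event that
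\begin{itemize}
\item no appended block is bad, and
\item in every row of $\hat\Gamma$, the $k-1$ largest squared off-diagonal entries sum to at most $\theta^2$.
\end{itemize}
The function $F=\hat\Gamma_{12}\one_{\mathcal A}$ is computable in polynomial time, and $|F|\le\theta\le1$.

Let the input have law $\D_t'(d)$. The authentic covariance is $I+s^2\sum_H\one_H\one_H^T$, where $H$ ranges over the blocks of type $1$. Its distance from $I$ is $\theta\le\vartheta$. With probability $1-o(1)$, each column has at most $n_o$ corrupted entries. If the loss is at most $e_*\le\theta/100$, then no block is bad, by \eqref{avg}. The second condition also holds then, because $e_*+s^2\sqrt k\le\theta$. Thus $\PP(\mathcal A)\ge0.49$.

The hidden block $S$ and the $L$ appended blocks of type $t$ are exchangeable. So $S$ is the only bad block among them with probability at most $1/(L+1)$, and therefore $\PP(\mathcal A,\ S\text{ bad})\le1/(L+1)$. On $\mathcal A$, Cauchy--Schwarz gives $|{\rm av}_S(\hat\Gamma)|\le\theta/\sqrt{k-1}\le2s^2\sqrt k$. By symmetry within $S$, we have $\E F=\E[{\rm av}_S(\hat\Gamma)\one_{\mathcal A}]$. Consequently
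\[
\big|\E_{\D_t'(d)}F-ts^2\PP(\mathcal A)\big|\le\frac{s^2}{20}+\frac{3s^2\sqrt k}{L+1}\le0.08s^2 .
\]
Hence ${\rm adv}(F)\ge0.33s^2>N^{-2}$, again contradicting Lemma 5. \qed

\section{Proof of Corollary 1}
The upper bound is Theorem 1(a), with the better of $\alpha=0$ and $\alpha=1$.

Even without outliers, every estimator has risk at least a constant times $\min\{\vartheta,\sqrt{k/n}\}$. To see this, take $e^{ck}$ unit vectors $u\in\mathbb R^k$ with pairwise inner products at most $1/2$ in absolute value. Consider the covariances $I+\tau uu^T$ with $\tau=c'\min\{\vartheta,\sqrt{k/n}\}$. They are $\tau/2$-separated, and the Kullback--Leibler divergences between their $n$-sample laws are $O(n\tau^2)$. Fano's inequality applies when $c'$ is small.

If \eqref{minor} fails, then $\eps k\le\sqrt{k/n}\log^2p$ or $\vartheta\le\sqrt{k/n}$, and this bound suffices. Otherwise Theorem 2(a) also applies. Its term $k/\sqrt n$ can be dropped, since it is at least $\vartheta$ when $n\le k^2$ and at least $\eps k$ when $\eps\le n^{-1/2}$. The larger of the two lower bounds gives the claim. \qed

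\section{Proof of Corollary 2}
On the stated event, $A=\hat\Gamma_{SS}^{-1}\Sigma_{SS}$ satisfies $\|A-I\|_{\rm op}\le e_*/8\le1/2$ for every $S$. Hence
\[
\|\hat\Gamma_{SS}-\Sigma_{SS}\|_{\rm op}=\|\Sigma_{SS}(A^{-1}-I)\|_{\rm op}\le3e_*/8 .
\]
Modify the estimator as in the proof of Theorem 2(a). Its risk is then at most $3e_*/8+5k/p$. Admissibility gives $e_*\ge k/(n\log^6p)\ge kp^{\delta-1}/\log^6p$. The risk is therefore below $e_*$ for large $p$, contradicting Theorem 2(a). \qed

\begin{thebibliography}{99}
\small
\bibitem{abcs} D. Adil, J. B{\l}asiok, H. Chen and D. N. Sridharan. On efficient robust regression with subquadratic samples. arXiv:2605.18042, 2026.
\bibitem{bdls} S. Balakrishnan, S. Du, J. Li and A. Singh. Computationally efficient robust sparse estimation in high dimensions. COLT, 2017.
\bibitem{br} Q. Berthet and P. Rigollet. Complexity theoretic lower bounds for sparse principal component detection. COLT, 2013.
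\bibitem{bor} C. Borell. Positivity improving operators and hypercontractivity. \emph{Math. Z.} 180, 1982.
\bibitem{bou} J. Bourgain. Walsh subspaces of $L^p$-product spaces. S\'eminaire d'analyse fonctionnelle, \'Ecole Polytechnique, 1979--80.
\bibitem{bb} M. Brennan and G. Bresler. Reducibility and statistical-computational gaps from secret leakage. COLT, 2020.
\bibitem{bbh} M. Brennan, G. Bresler and W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. COLT, 2018.
\bibitem{cgr} M. Chen, C. Gao and Z. Ren. Robust covariance and scatter matrix estimation under Huber's contamination model. \emph{Ann. Statist.} 46, 2018.
\bibitem{ccm} Y. Chen, C. Caramanis and S. Mannor. Robust sparse regression under adversarial corruption. ICML, 2013.
\bibitem{df} Y. Dagan and V. Feldman. Interaction is necessary for distributed learning with privacy or communication constraints. STOC, 2020.
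\bibitem{dks} I. Diakonikolas, D. Kane and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS, 2017.
\bibitem{hs} S. Hirahara and N. Shimizu. Planted clique conjectures are equivalent. STOC, 2024.
\bibitem{kwa} S. Kwapie\'n. On Hoeffding decomposition in $L_p$. \emph{Illinois J. Math.} 54, 2010.
\bibitem{ln} C.-H. Liu and G. Novikov. Robust sparse regression with non-isotropic designs. arXiv:2410.23937, 2024.
\bibitem{llc} L. Liu, T. Li and C. Caramanis. High dimensional robust $M$-estimation: arbitrary corruption and heavy tails. arXiv:1901.08237, 2019.
\bibitem{ren} W. Liu, R. Lin and M. Yang. Robust elastic net regression. arXiv:1511.04690, 2015.
\bibitem{lt} P.-L. Loh and X. L. Tan. High-dimensional robust precision matrix estimation: cellwise corruption under $\epsilon$-contamination. \emph{Electron. J. Statist.} 12, 2018.
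\bibitem{lw} P.-L. Loh and M. Wainwright. High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. \emph{Ann. Statist.} 40, 2012.
\bibitem{mw} Z. Ma and Y. Wu. Computational barriers in minimax submatrix detection. \emph{Ann. Statist.} 43, 2015.
\bibitem{nr} A. Nagda and P. Raghavendra. On optimal distinguishers for planted clique. FOCS, 2025.
\bibitem{riv} T. Rivlin. \emph{Chebyshev Polynomials}, second edition. Wiley, 1990.
\bibitem{wy} Y. Wu and P. Yang. Polynomial methods in statistical inference: theory and practice. \emph{Found. Trends Commun. Inf. Theory} 17, 2020.
\end{thebibliography}
\end{document}
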